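# On Sparsity of Commuting Laplacians and Consensusability of Generically Interconnected Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensusability of linear interconnected multi-agent systems (LIMASs) reduces to simultaneous stabilization when the Laplacians of the physical and communication graphs commute. We ask how many communication links this assumption requires. For a connected physical graph with $N$ nodes and generic weights, a commuting Laplacian is a polynomial of some degree $k<N$ in the physical one. We show that the communication graph must then link at least a fraction $(52D^2)^{-2}$ of all pairs of agents within physical distance $k$, where $D$ is the largest number of physical neighbors. We apply this bound to controllable, exponentially unstable agents that are weakly coupled through a connected planar graph with bounded degree and generic weights. Under commutativity, consensus by a common static gain requires on the order of $N^2$ links, whereas $O(N)$ links suffice without it. Finally, examples show that this separation can fail for nongeneric weights and for nonplanar graphs.

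## I. Introduction

A multi-agent system is consensusable if some controller from a prescribed distributed class brings its agents to agreement. For identical linear agents sharing a static gain, the continuous-time problem is treated in [2]. In discrete time, the work [3] shows that unstable agents need a communication Laplacian with a sufficiently small eigenratio.

In applications such as microgrids, the agents are also coupled physically. Turan, Xu and Ferrari-Trecate [1] study these linear interconnected multi-agent systems (LIMASs) and relate their consensusability to simultaneous stabilization. For agents of general order, they assume that the physical and communication Laplacians commute. The same assumption is used to decouple multilayer synchronization problems [4].

Two ways of meeting the assumption are given in [1]. One can copy the physical Laplacian, and so inherit its eigenratio. One can also use the uniformly weighted complete graph, which needs $N(N-1)/2$ links. This raises the question of whether some other commuting graph combines few links with a small eigenratio.

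Commuting matrices with prescribed zeros have been considered in several fields.

- In graph signal processing, one uses the classical fact that a matrix commuting with a simple-spectrum matrix is a polynomial in it [5]. The authors of [6] parameterize the commuting matrices with a given support by a null space.
- The work [7] reweights two graphs numerically until their Laplacians commute.
- Patterns that allow commutation, with both matrices free, are studied in [8].
- The strong spectral property [9] excludes commuting symmetric matrices supported on the complement of a graph.
- Gaudin models provide commuting matrices supported on different stars [10].

Eigenvalues and eigenvectors of generically weighted Laplacians are studied in [11], [12]. To our knowledge, however, earlier work does not bound the number of links of a commuting Laplacian from below in terms of its polynomial degree. The difficulty is that a polynomial of high degree may be sparse through cancellation, as happens on a uniformly weighted ring.

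In this paper, we show that generic weights on a connected graph of bounded degree leave little room for such cancellation. First, we prove that a sparse commuting Laplacian is a polynomial of low degree in the physical one. Second, we determine the number of links of every commuting Laplacian, up to a factor that depends only on the maximum physical degree. Third, for planar physical graphs, which include radial microgrids, we show that a bounded eigenratio forces a constant fraction of all possible links. For weakly coupled, controllable and exponentially unstable agents, this separates commuting from unrestricted designs by a factor of order $N$. The third step uses the separator theorem of Lee [13] and the sparsifiers of Batson, Spielman and Srivastava [14].

Section II states the problem, and Section III develops a rank test for commuting topologies. The main results are in Section IV. Section V contains examples, and Section VI concludes.

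### A. Notation

The spectral radius is $\rho(\cdot)$, the identity matrix is $\mathbf I$, and $\mathbf e_i$ is a coordinate vector. The symbol $\mathbb P_m$ denotes the $m$-dimensional space of real polynomials of degree less than $m$. A space of polynomials is *defined over* a field $\mathbb F\subset\mathbb R$ if it has a basis with coefficients in $\mathbb F$.

### B. Preliminaries on algebraic graph theory

Graphs are undirected and have positive weights. A graph $S$ has $|S|$ nodes, Laplacian $\mathcal L_S$ and hop distance $d_S$. Its weights generate a field $\mathbb F_S$ over $\mathbb Q$. A subtree inherits the weights of its edges and has its own Laplacian.

In a tree, $[i,j]$ is the path from $i$ to $j$. A *branch* is either of the two components obtained by deleting one edge. The endpoint of that edge outside the branch is the *base* of the branch.

Weights are *generic* if they are algebraically independent over $\mathbb Q$. Suppose that the entries of a matrix are polynomials in generic weights, with rational coefficients. Replacing the weights by other real values then cannot increase the rank. We refer to this as *specialization*.

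## II. Problem Formulation

We use the model of [1]. There are $N\ge3$ single-input agents of order $n$, a physical graph $\mathcal G_p$ with Laplacian $\mathcal L_p$, and a connected communication graph $\mathcal G_c$ with Laplacian $\mathcal L_c$. The closed loop is
$$
x^+=(\mathbf I\otimes A-\mathcal L_p\otimes A_p+\mathcal L_c\otimes BK)\,x. \tag{1}
$$
The LIMAS is *consensusable* if some $K\in\mathbb R^{1\times n}$ makes all differences $x_i-x_j$ converge to zero from every initial state. Equivalently,
$$
\mathbf I\otimes A-\tilde{\mathcal L}_p\otimes A_p+\tilde{\mathcal L}_c\otimes BK \tag{2}
$$
is Schur stable, where a tilde denotes restriction to the vectors with zero mean.

The set of communication links is $\mathcal E_c$, and $\mathcal N_i^c$ is the set of communication neighbors of $i$. The eigenratio $\gamma_c=\lambda_{c,\max}/\lambda_{c,\min}$ is the ratio of the extreme eigenvalues of $\tilde{\mathcal L}_c$.

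We write $d$ for the hop distance in $\mathcal G_p$ and set $\mathcal B_r(i)=\{j:d(i,j)\le r\}$. The set $\mathcal E_p^r$ consists of the unordered pairs with $1\le d(i,j)\le r$.

**Assumption 1.** $\mathcal L_p\mathcal L_c=\mathcal L_c\mathcal L_p$.

**Assumption 2.** $\mathcal G_p$ is connected, its weights are generic, and each node has at most $D$ physical neighbors. In particular, $D\geq 2$.

**Remark 1.** Weights drawn from a joint density are generic with probability one. This describes, for instance, line resistances drawn at random from an interval, as in the simulations of [1]. The communication weights are not assumed generic and may be tuned to the physical ones.

Under Assumption 2, the eigenvalues of $\mathcal L_p$ are simple [11]. This also follows from Lemma 2 below, by specializing the discriminant to a spanning tree. Assumption 1 therefore means that
$$
\mathcal L_c=f(\mathcal L_p),\qquad f(z)=f_1z+\dots+f_kz^k,\qquad f_k\ne0, \tag{3}
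$$
for a unique polynomial $f$ with $1\le k\le N-1$. We call $k$ the *order* of $\mathcal L_c$. Clearly $\mathcal E_c\subseteq\mathcal E_p^k$.

**Problem 1.** *Under Assumptions 1 and 2, determine how small $|\mathcal E_c|$ can be, both for a given order $k$ and subject to consensusability of (1).*

## III. A Rank Test for Commuting Topologies

For a connected graph $S$, define
$$
\chi_S(z)=\det(z\mathbf I-\mathcal L_S),\qquad p^S_{ij}(z)=[\operatorname{adj}(z\mathbf I-\mathcal L_S)]_{ij}.
$$
Expanding the resolvent at infinity gives
$$
\frac{p^S_{ij}}{\chi_S}=\sum_{l\ge0}[\mathcal L_S^l]_{ij}\,z^{-l-1},\qquad \deg p^S_{ij}=|S|-1-d_S(i,j). \tag{4}
$$
Fix an integer $0\le R\le N-1$. For a connected subgraph $S$ of $\mathcal G_p$, let
$$
F=\{\{i,j\}\notin\mathcal E_c:\ d(i,j)>R\},\qquad
\mathbb U_S=\operatorname{span}\{p^S_{ij}:\ i,j\in S,\ \{i,j\}\in F\}.
$$
Since $d_S\ge d$, we have $\mathbb U_S\subseteq\mathbb P_{|S|-1-R}$ whenever $|S|>R$. Assumption 2 is in force throughout this section.

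**Lemma 1.** *Suppose that Assumption 1 holds. If $\dim\mathbb U_T=N-1-R$ for a spanning tree $T$ of $\mathcal G_p$, then $k\le R$.*

*Proof.* The matrix $\mathcal L_T$ is a specialization of $\mathcal L_p$, so $\mathbb U_{\mathcal G_p}=\mathbb P_{N-1-R}$. Let $\varphi(p)$ be the coefficient of $z^{-1}$ in the expansion of $fp/\chi_{\mathcal G_p}$ at infinity. By (3) and (4), $\varphi(p^{\mathcal G_p}_{ij})=[\mathcal L_c]_{ij}$, so $\varphi$ vanishes on $\mathbb P_{N-1-R}$. On the other hand, $\varphi(z^{N-1-k})=f_k\neq0$. Hence $k\le R$. ∎

To apply the test, we need some facts about trees. For a branch $W$ of a tree $S$, let $\psi_W$ be the characteristic polynomial of the principal submatrix of $\mathcal L_S$ indexed by $W$. With $w_e$ the weight of edge $e$, the classical path expansion of a cofactor (see, e.g., [15, Ch. 4]) reads
$$
p^S_{ij}=\prod_{e\in[i,j]}(-w_e)\prod_W\psi_W. \tag{5}
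$$
Here $W$ ranges over the components left after removing the nodes of $[i,j]$. In particular, suppose that an edge $\{a,b\}$ of weight $w$ splits $S$ into $S_1\ni a,i$ and $S_2\ni b,j$. Then
$$
p^S_{ij}=-w\,p^{S_1}_{ia}\,p^{S_2}_{bj}. \tag{6}
$$

**Lemma 2.** *For a tree $S$ with generic weights, the following hold.*

1. *The nonzero roots of $\chi_S$ generate a field with the same algebraic closure as $\mathbb F_S$. The same relation holds between the roots of $\psi_W$ and the $|W|$ weights of the edges meeting $W$. In particular, each of these sets of roots is algebraically independent.*
2. *If $|S|\ge3$, the polynomials $\psi_W$ of distinct branches are coprime.*
3. *Every $p^S_{ij}$ is coprime to $\chi_S$. For fixed $i$, the polynomials $p^S_{ij}$, $j\in S$, are linearly independent.*

*Proof.* 1) In both cases there are as many roots as weights $w_1,\dots,w_m$, and the relevant incidence matrix has independent columns. By the Cauchy–Binet formula, the $j$th elementary symmetric function of the roots is a combination of all products of $j$ distinct weights, with positive integer coefficients. The lexicographic leading monomials of these functions are $w_1,\ w_1w_2,\ \dots,\ w_1\cdots w_m$. These monomials are multiplicatively independent, so the $m$ functions are algebraically independent. The claim follows by comparing transcendence degrees.

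2) and 3) We prove the coprimality statements by induction on $|S|$. They are immediate for $|S|\le2$.

Let $|S|\ge3$, and let $W$ be cut off by an edge $\{a,b\}$ of weight $w$, with $b\in W$. Then
$$
\psi_W=\chi_W-w\,p^W_{bb}.
$$
The polynomials $\chi_W$ and $p^W_{bb}$ are monic, free of $w$, and coprime by induction. Thus $\psi_W$ is irreducible as a polynomial in $z$ and the weights. By Gauss's lemma, it is irreducible in $\mathbb F_S[z]$.

The sum of the roots of $\psi_W$ is $w$ plus twice the sum of the weights inside $W$. Since $|S|\ge3$, this sum identifies $W$. Distinct branches therefore give distinct monic irreducible polynomials, which proves 2).

If $W'$ is the complementary branch, expansion along $\{a,b\}$ gives
$$
\chi_S=\psi_W\psi_{W'}+w\,p^S_{ab}.
$$
By (5) and 2), $\psi_W$ is coprime to $p^S_{ab}$, and hence to $\chi_S$. Formula (5) now shows that every $p^S_{ij}$ is coprime to $\chi_S$.

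Finally, let $\xi$ be a unit eigenvector for an eigenvalue $\lambda$, which is simple by 1). Then $p^S_{ij}(\lambda)=\chi_S'(\lambda)\xi_i\xi_j\ne0$. If $\sum_j\alpha_jp^S_{ij}=0$, the vector $\alpha$ is thus orthogonal to every eigenvector, so $\alpha=0$. ∎

We also use the following interpolation fact.

**(I)** *Let $U$ be a space of polynomials defined over $\mathbb F$, with $\dim U\ge\deg\pi$. If the roots of $\pi$ are algebraically independent over $\mathbb F$ and $q$ is coprime to $\pi$, then $qU$ maps onto $\mathbb R[z]/(\pi)$.*

Indeed, for independent polynomials $u_1,\dots,u_m$, the determinant $\det[u_i(z_j)]$ is a nonzero polynomial in $z_1,\dots,z_m$.

The next lemma describes how $\mathbb U_S$ grows with the tree. Its second part is the key step. Attaching two nodes either gains an extra dimension or shows that $\mathbb U_S$ already contains a large explicit space.

**Lemma 3.** *Let $S$ and $Q$ be disjoint subtrees joined by an edge $\{a,b\}$, with $a\in S$ and $b\in Q$. For $t\in Q$, let $J_t=\{i\in S:\{i,t\}\in F\}$.*

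1. *If $|J_t|\ge|Q|$ for some $t\in Q$, then $\dim\mathbb U_{S\cup Q}\ge\dim\mathbb U_S+|Q|$.*
2. *Let $Q=\{b,t\}$ have two nodes, and let $J=J_b\cap J_t$. Suppose that $|J|\ge2$ and $\dim\mathbb U_{S\cup Q}=\dim\mathbb U_S+2$. Define*
$$
\pi=\gcd\{p^S_{ia}:i\in J\},\qquad \nu=\max_{i\in J}\deg p^S_{ia}.
$$
*Then $\mathbb U_S$ contains every multiple of $\pi$ that lies in $\mathbb P_\nu$.*

*Proof.* Let $w$ be the weight of $\{a,b\}$. Divide the generators of the form (6) by $-w$, and then specialize to $w=0$. This gives $\dim\mathbb U_{S\cup Q}\ge\dim\mathbb W$, where
$$
\mathbb W=\chi_Q\mathbb U_S+\sum_{t\in Q}p^Q_{bt}U_t,\qquad U_t=\operatorname{span}\{p^S_{ia}:i\in J_t\}.
$$

1) By Lemma 2, $\dim U_t\ge|Q|$ and some element of $U_t$ is nonzero at $z=0$. Apply (I), over $\mathbb F_S$, to $\chi_Q/z$ and the subspace of $U_t$ vanishing at $0$. It follows that $U_t$ maps onto $\mathbb R[z]/(\chi_Q)$. Since $p^Q_{bt}$ is coprime to $\chi_Q$, so does $\mathbb W$. The kernel of this map on $\mathbb W$ contains $\chi_Q\mathbb U_S$, which proves the inequality.

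2) The assumed equality forces this kernel to be exactly $\chi_Q\mathbb U_S$. Here $\chi_Q=z(z-\mu)$, where $\mu$ is twice the weight of $\{b,t\}$. The polynomials $p^Q_{bb}$ and $p^Q_{bt}$ span $\mathbb P_2$. Therefore $\mathbb W\supseteq zU$, with $U=\operatorname{span}\{p^S_{ia}:i\in J\}$.

Take $\pi$ monic, and let $\pi g$ be one of the $p^S_{ia}$, $i\in J$, of degree $\nu$. By avoiding finitely many proper subspaces, choose a rational combination $\pi h$ of these generators with $h$ coprime to $g$. The polynomial
$$
z\,\pi(z)\,[g(z)h(\mu)-h(z)g(\mu)]
$$
lies in $\mathbb W$ and is divisible by $\chi_Q$. Consequently,
$$
\pi(z)\,\frac{g(z)h(\mu)-h(z)g(\mu)}{z-\mu}\in\mathbb U_S. \tag{7}
$$
The space $\mathbb U_S$ and the polynomials $\pi,g,h$ are defined over $\mathbb F_S$, while $\mu$ is transcendental over $\mathbb F_S$. Hence the coefficient of each power of $\mu$ in (7) belongs to $\mathbb U_S$.

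The coefficient matrix of the quotient in (7) is the Bézout matrix of $g$ and $h$. It has order $\deg g$ and is nonsingular, because $g$ and $h$ are coprime [16, Ch. 13]. Thus $\pi\mathbb P_{\deg g}\subseteq\mathbb U_S$. ∎

The last tool controls the polynomials of highest degree. When $d_S(s,y_j)=R+j$ for every $j$, it reduces to the triangularity argument of distance-based controllability analysis [17].

**Lemma 4.** *Let $S$ be a connected graph with generic weights, $s$ a node and $R\ge0$. Let $y_1,\dots,y_m$ be distinct nodes with $R<d_S(s,y_j)\le R+j$. Then the matrix with entries $[\mathcal L_S^{R+l}]_{y_js}$, $1\le j,l\le m$, is nonsingular.*

*Proof.* Sort the $y_j$ by distance from $s$, which preserves the hypothesis. By specialization, it suffices to find suitable weights on a shortest-path tree rooted at $s$. We do this by induction on $m$, for the more general matrix $\Lambda=M^{-1}\mathcal L$, where $M$ is any positive diagonal matrix. The case $m=0$ is trivial.

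Discard all edges outside the paths $[s,y_j]$. Then $y=y_m$ is a leaf, with neighbor $a$. Let $\bar\Lambda$ correspond to the tree without $y$, with $M_{yy}$ added to $M_{aa}$. By induction, its determinant for $y_1,\dots,y_{m-1}$ is a nonzero polynomial in the weights. Fix positive weights at which this determinant is nonzero, and let the weight $w$ of $\{a,y\}$ tend to infinity.

The matrix $\Lambda$ is self-adjoint for the inner product defined by $M$, and it depends on $w$ through a term of rank one. Exactly one eigenvalue $\lambda$ diverges, and its suitably scaled eigenvector satisfies $\xi=M^{-1}(\mathbf e_y-\mathbf e_a)+O(1/w)$. The part of $\Lambda$ orthogonal to $\xi$ therefore converges to the compression of $\Lambda$ to $\{x:x_y=x_a\}$, which is $\bar\Lambda$. Extending vectors on the smaller tree by $x_y=x_a$, we obtain
$$
\Lambda^l\mathbf e_s=\theta\lambda^l\xi+\kappa\bar\Lambda^l\mathbf e_s+o(1). \tag{8}
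$$
Here $\kappa>0$ is constant, and $\theta=\theta(w)$ does not depend on $l$.

For $l=d_S(s,y)\le R+m$, the $y$-entry of the left side of (8) is a nonzero multiple of $w$. Hence $|\theta\lambda^{R+m}|\to\infty$.

Insert (8) into the determinant and expand by columns. Terms with two columns proportional to $\xi$ vanish. After division by $\theta\lambda^{R+m}$, the determinant converges to the one with columns
$$
\kappa\bar\Lambda^{R+1}\mathbf e_s,\ \dots,\ \kappa\bar\Lambda^{R+m-1}\mathbf e_s,\ M^{-1}(\mathbf e_y-\mathbf e_a),
$$
restricted to the rows $y_1,\dots,y_m$. If $a$ is not among these rows, expand along the last column. Otherwise, subtract row $a$ from row $y$ and expand along row $y$. In both cases, the limit is a nonzero multiple of the determinant for $\bar\Lambda$. ∎

## IV. Bounds on the Number of Communication Links

Section IV-A treats general physical graphs, and Section IV-B treats planar ones. Table I summarizes the results.

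**Table I. Summary of results**

| Result | Quantity bounded | Hypotheses besides Assumption 2 |
|---|---|---|
| Theorem 1 | Order $k$ | Assumption 1, sparse $\mathcal G_c$ |
| Theorem 2 | Links for a given order | Assumption 1 |
| Theorem 3 | Links for a given eigenratio | Assumption 1, planar $\mathcal G_p$ |
| Theorem 4 | Links needed for consensus | Assumption 3, planar $\mathcal G_p$, bounded coupling |

### A. General physical graphs

**Theorem 1** (Sparsity forces low order). *Suppose that Assumptions 1 and 2 hold. Let $\delta\ge1$ be an integer with $N\ge52D^2\delta$. If at most $\delta$ agents have more than $\delta$ communication neighbors, then $k\le3\delta$.*

*Proof.* Call a node *light* if it has at most $\delta$ communication neighbors, and *heavy* otherwise. We construct $R\le3\delta$ and a spanning tree $T$ that pass the test of Lemma 1.

*Step 1: choice of $R$ and $T$.* For each light node $v$, let $R_v$ minimize
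$$
|\mathcal B_r(v)\setminus\mathcal N_v^c|-r\qquad\text{over } 0\le r\le12\delta.
$$
The value at $r=0$ is $1$, so $|\mathcal B_{R_v}(v)|\le R_v+\delta+1<N$. A ball gains at least one node per step until it covers the graph. Hence
$$
|\mathcal B_r(v)|\le r+\delta+1\qquad\text{for } r\le R_v. \tag{9}
$$
Let $s$ be a light node with the smallest $R_s$, and set $R=R_s$.

Let $o$ be a centroid of some spanning tree, so that removing $o$ leaves components with at most $N/2$ nodes. Either two of these components reach depth $r$, or all but one lie within depth $r$. Thus
$$
|\mathcal B_r(o)|\ge\min\{2r+1,\ N/2\}. \tag{10}
$$
The ball $\mathcal B_\delta(o)$ contains a light node $v$, and
$$
|\mathcal B_{3\delta+1}(v)|\ge|\mathcal B_{2\delta+1}(o)|\ge4\delta+3.
$$
By (9), $R\le R_v\le3\delta$.

Define $F$ with this $R$. A light node $v$ forms a pair of $F$ with every node outside $X_v=\mathcal B_R(v)\cup\mathcal N_v^c$, and (9) gives
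$$
|X_v|\le5\delta+1\le6\delta. \tag{11}
$$

List the nodes in breadth-first order from $s$, and let $T$ be the corresponding tree, rooted at $s$. Put $m=12\delta-R$, and let $y_1,\dots,y_m$ be the first $m$ nodes outside $X_s$. They are among the first $18\delta$ nodes of the list. Since $R_s$ is a minimizer,
$$
R<d(s,y_j)\le R+j,\qquad j=1,\dots,m. \tag{12}
$$

*Step 2: decomposition of $T$.* Let $\ell=26D\delta$, so that $N\ge2D\ell$. An inclusion-minimal branch with at least $\ell$ nodes has at most $1+(D-1)(\ell-1)\le(D-1)\ell$ nodes. Its complement contains a second such branch. Call the two branches $C$ and $C'$, with $s\notin C$. At least $2\ell$ nodes lie outside both, so we can fix a light node $v\notin C\cup C'$.

Let $S_0$ consist of all nodes outside $C$ and the first $18\delta$ nodes of $C$. It is a subtree containing $s$, $v$, $C'$ and all the $y_j$. Assign each remaining heavy node to its nearest ancestor that is light or belongs to $S_0$. Enlarge $S_0$ by the nodes assigned to it.

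The rest of $C$ is now partitioned into connected *pieces*, each consisting of one light node and the heavy nodes assigned to it. Each piece has at most $\delta+1$ nodes. All but at most $20\delta$ nodes of $C$ form single-node pieces.

The edges of the tree $C$ can be properly colored with $D$ colors. Hence $C$ has a matching with at least $\lceil(\ell-1)/D\rceil=26\delta$ edges. At least $6\delta$ of them join two single-node pieces. Merge each such pair into one piece, called a *light pair*.

Starting from $S_0$, attach the pieces in the breadth-first order of their first nodes, until $T$ is reached. For each intermediate tree $S$, define
$$
\operatorname{def}(S)=|S|-1-R-\dim\mathbb U_S\ge0.
$$
The polynomials $p^{S_0}_{sj}$ with $j\in S_0\setminus X_s$ are independent by Lemma 2, so $\operatorname{def}(S_0)<6\delta$. By (11) and Lemma 3.1, attaching a piece never increases $\operatorname{def}$.

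Since there are at least $6\delta$ light pairs, one of them is attached without changing $\operatorname{def}$. Let $S$ be the tree just before this happens, and let $a\in S\cap C$ be the attachment node. It suffices to prove $\operatorname{def}(S)=0$, because then $\operatorname{def}(T)=0$.

*Step 3: polynomials of low degree.* Apply Lemma 3.2 to this light pair. By (11), $J$ misses at most $12\delta$ nodes of $S$. Some node of $J$ is therefore within distance $12\delta$ of $a$ in $S$, and (4) gives
$$
\nu\ge|S|-1-12\delta. \tag{13}
$$

By (5) and Lemma 2.2, $\pi$ is the product of the $\psi_W$ over those branches $W$ of $S$ that are components of $S\setminus[a,i]$ for every $i\in J$. These branches are disjoint and avoid $J$, so $\deg\pi\le12\delta$.

The tree $S$ has more than $12\delta$ nodes both inside and outside $C$, so $J$ meets both parts. Taking $i\in J\cap C$ shows that each such $W$ has its base in $C$. Taking $i\in J\setminus C$ then shows that $W\subset C$. The edge sets meeting the different $W$ are disjoint and lie in $C$. By Lemma 2.1, the roots of $\pi$ are algebraically independent over $\mathbb F_{C'}$.

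Let $c'$ be the node of $C'$ adjacent to its base. By (6), there is a polynomial $q$ with
$$
p^S_{vy}=q\,p^{C'}_{c'y}\qquad\text{for all } y\in C'.
$$
The path $[v,c']$ avoids $C$. Hence all factors of $p^S_{vc'}$ in (5) come from branches with bases outside $C$. Since $q$ divides $p^S_{vc'}$, it is coprime to $\pi$.

The polynomials $p^{C'}_{c'y}$ with $y\in C'\setminus X_v$ span a space of dimension at least $\ell-6\delta$. For $u$ in this space, $qu\in\mathbb U_S\subseteq\mathbb P_{|S|-1}$. By (13), the requirement $qu\in\mathbb P_\nu$ sets at most $12\delta$ coefficients of $u$ to zero. It leaves a space $U'$ defined over $\mathbb F_{C'}$, with
$$
\dim U'\ge\ell-18\delta\ge12\delta\ge\deg\pi.
$$
By (I), the space $qU'\subseteq\mathbb U_S\cap\mathbb P_\nu$ maps onto $\mathbb R[z]/(\pi)$. By Lemma 3.2, $\mathbb U_S$ also contains all multiples of $\pi$ in $\mathbb P_\nu$. Therefore
$$
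\mathbb U_S\supseteq\mathbb P_\nu\supseteq\mathbb P_{|S|-1-12\delta}. \tag{14}
$$

*Step 4: polynomials of high degree.* The polynomials $p^S_{sy_j}$ belong to $\mathbb U_S$. Suppose that $\sum_j\alpha_jp^S_{sy_j}\in\mathbb P_{|S|-1-12\delta}$. By (4),
$$
\sum_j\alpha_j[\mathcal L_S^l]_{sy_j}=0\qquad\text{for all } l\le12\delta=R+m.
$$
Distances from $s$ are the same in $S$ and in $\mathcal G_p$. Thus (12) and Lemma 4 give $\alpha=0$. Together with (14), this yields
$$
\dim\mathbb U_S\ge|S|-1-12\delta+m=|S|-1-R.
$$
Hence $\operatorname{def}(S)=\operatorname{def}(T)=0$, and Lemma 1 gives $k\le R\le3\delta$. ∎

Once the order is known to be low, the missing links can be counted agent by agent.

**Lemma 5.** *Under Assumptions 1 and 2, $|\mathcal N_s^c|\ge|\mathcal B_k(s)|-k$ for every agent $s$.*

*Proof.* Call $y\in\mathcal B_k(s)\setminus\{s\}$ *missing* if $y\notin\mathcal N_s^c$. Suppose that at least $k$ nodes are missing. Let $R<k$ be the largest integer such that at least $k-R$ missing nodes are farther than $R$ from $s$.

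By maximality, for each $1\le j\le k-R$, at least $j$ missing nodes have distance in $(R,R+j]$. The nearest $k-R$ missing nodes $y_j$ beyond distance $R$ therefore satisfy the hypothesis of Lemma 4. For each of them,
$$
0=[\mathcal L_c]_{y_js}=\sum_{l=1}^{k-R}f_{R+l}\,[\mathcal L_p^{R+l}]_{y_js}.
$$
Lemma 4 gives $f_k=0$, a contradiction. ∎

**Theorem 2** (Number of links of a commuting graph). *Under Assumptions 1 and 2,*
$$
\frac{|\mathcal E_p^k|}{(52D^2)^2}\ \le\ |\mathcal E_c|\ \le\ |\mathcal E_p^k|. \tag{15}
$$
*If, moreover, $2|\mathcal E_c|\le N^2/(52D^2)^2$, then $|\mathcal E_c|\ge|\mathcal E_p^k|/3$.*

*Proof.* The upper bound follows from (3). If $2|\mathcal E_c|>N^2/(52D^2)^2$, the lower bound follows from $2|\mathcal E_p^k|\le N^2$.

Otherwise, let $\delta=\lfloor\sqrt{2|\mathcal E_c|}\rfloor$, so that $N\ge52D^2\delta$. The number of agents with more than $\delta$ neighbors is at most $2|\mathcal E_c|/(\delta+1)<\delta+1$. Theorem 1 gives $k\le3\delta$, and in particular $k+1\le N/2$.

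Order the nodes so that every initial segment is connected. The $j$th node has at least $\min\{k,j-1\}$ predecessors within distance $k$. Hence
$$
|\mathcal E_p^k|\ge kN-k(k+1)/2\ge3kN/4.
$$
Summing Lemma 5 over the agents now yields
$$
|\mathcal E_c|\ge|\mathcal E_p^k|-N(k-1)/2\ge|\mathcal E_p^k|/3. \qquad ∎
$$

When every agent has few neighbors, the topology is almost completely determined.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, every agent has at most $\Delta$ communication neighbors, and $N\ge52D^2\Delta$. Then $k<\Delta$, and $\mathcal N_i^c=\mathcal B_k(i)\setminus\{i\}$ for all but at most $4\Delta^2$ agents.*

*Proof.* Theorem 1 gives $k\le3\Delta$, so $2k+1\le N/2$. Lemma 5 and (10) then give $k+1\le\Delta$. By Lemma 5 again, $|\mathcal B_k(i)|\le2\Delta$ for all $i$.

Scale $f$ so that $f_k=1$. Its coefficients generate a field $\mathbb K$ of transcendence degree at most $k-1$. We can therefore mark at most $k-1$ physical edges so that the other weights are algebraically independent over $\mathbb K$. At most $2(k-1)\cdot2\Delta\le4\Delta^2$ agents lie within distance $k$ of an endpoint of a marked edge.

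Let $i$ be any other agent, and let $1\le d(i,j)\le k$. Then $[f(\mathcal L_p)]_{ij}$ is a polynomial over $\mathbb K$ in the unmarked weights, whose part of degree $k$ is $[\mathcal L_p^k]_{ij}$. This part is nonzero, because all its terms have the same sign after specialization to a shortest path from $i$ to $j$. Hence $j\in\mathcal N_i^c$. ∎

**Remark 2.** None of the proofs so far uses the signs of the communication weights. Allowing negative weights therefore does not evade (15).

### B. Planar physical graphs

We use the following case of [13, Thm. 1.1]. Suppose that a graph with $N$ nodes and $m$ edges is the intersection graph of connected node sets of a planar graph. Then one can remove at most $c_0\sqrt m$ nodes so that every remaining component has at most $2N/3$ nodes. The constant $c_0$ is absolute.

**Theorem 3** (Links and eigenratio). *If Assumptions 1 and 2 hold and $\mathcal G_p$ is planar, then*
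$$
|\mathcal E_c|\ge\left(\frac{N}{312\,c_0D^2\gamma_c}\right)^2. \tag{16}
$$

*Proof.* Subdivide each physical edge once, and associate with each agent its ball of radius $k$ in the subdivided graph. The intersection graph of these balls has edge set $\mathcal E_p^k\supseteq\mathcal E_c$. Let $Z$ be a separator as above, with $|Z|\le c_0|\mathcal E_p^k|^{1/2}$. By (15), it suffices to prove $|Z|\ge N/(6\gamma_c)$.

We may assume $|Z|<N/6$. The remaining components can be grouped into two sets $V_1$ and $V_2$ with at least $N/6$ nodes each. Indeed, take for $V_1$ a component with at least $N/6$ nodes if there is one, and otherwise collect components until this size is first reached.

Let $x$ equal $1$ on $V_1$, $-1$ on $V_2$ and $0$ on $Z$, and let $\bar x$ be its mean. No link joins $V_1$ to $V_2$, so
$$
\lambda_{c,\min}\frac N3\le\lambda_{c,\min}\sum_i(x_i-\bar x)^2\le x^\top\mathcal L_cx\le\sum_{i\in Z}[\mathcal L_c]_{ii}\le|Z|\,\lambda_{c,\max}.
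$$
This gives the required bound. ∎

We now return to the agent dynamics. Fix $A$, $A_p$, $B$ and a bound $\bar\lambda>0$ on the coupling strength.

**Assumption 3.** There is a gain $K_0$ such that, for every $\lambda\in[0,\bar\lambda]$:

- the pair $(A-\lambda A_p,B)$ is controllable;
- $\rho(A-\lambda A_p)>1$;
- $A-\lambda A_p+BK_0$ is Schur stable.

**Remark 3.** If $(A,B)$ is controllable and $\rho(A)>1$, then by continuity Assumption 3 holds for every $A_p$ and all sufficiently small $\bar\lambda$. The largest eigenvalue $\lambda_{p,\max}$ of $\mathcal L_p$ is at most $\bar\lambda$ whenever all physical weights are at most $\bar\lambda/(2D)$. The coupling thus need not shrink as $N$ grows.

**Theorem 4** (Communication cost of commutativity). *Suppose that Assumption 3 holds. There are constants $c_1,c_2>0$, depending only on $A,A_p,B,\bar\lambda$ and $D$, such that the following hold for every planar $\mathcal G_p$ that satisfies Assumption 2 and $\lambda_{p,\max}\le\bar\lambda$.*

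1. *Every communication graph that satisfies Assumption 1 and makes (1) consensusable has at least $c_1N^2$ links. The uniformly weighted complete graph is one such graph.*
2. *Some communication graph with at most $c_2N$ links makes (1) consensusable.*

*Proof.* 1) Consider the pairs $(\lambda,K')$ with $\lambda\in[0,\bar\lambda]$ and $\rho(A-\lambda A_p+BK')\le1$. This set is closed, it is bounded by Ackermann's formula, and it contains no point with $K'=0$. Thus $0<r_1\le\|K'\|\le r_2$ on it, for some constants $r_1,r_2$.

Under Assumption 1, the matrix (2) splits into the blocks $A-\lambda_{p,i}A_p+\lambda_{c,i}BK$, as observed in [1]. Consensus requires $r_1\le\lambda_{c,i}\|K\|\le r_2$ for every block, so $\gamma_c\le r_2/r_1$. Theorem 3 gives the lower bound. The complete graph with weights $1/N$ has $\tilde{\mathcal L}_c=\mathbf I$, and it achieves consensus with $K_0$.

2) Let $G(z,\lambda)=K_0(z\mathbf I-A+\lambda A_p-BK_0)^{-1}B$. This function is bounded for $|z|\ge1$ and $\lambda\in[0,\bar\lambda]$. Choose $\varepsilon\in(0,1)$ with $\varepsilon|G|<1$ on that set.

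Suppose that $\|\tilde{\mathcal L}_c-\mathbf I\|\le\varepsilon$ and $K=K_0$. In an orthonormal eigenbasis of $\tilde{\mathcal L}_p$, the characteristic polynomial of (2) equals
$$
\det\!\big(\mathbf I-\operatorname{diag}(G(z,\lambda_{p,i}))\,(\tilde{\mathcal L}_c-\mathbf I)\big)\prod_i\det(z\mathbf I-A+\lambda_{p,i}A_p-BK_0).
$$
No factor vanishes for $|z|\ge1$, so consensus is achieved.

By [14], for every Laplacian $\mathcal L$ on $N$ nodes there is a positively weighted graph with $O(N/\varepsilon^2)$ edges whose Laplacian lies between $(1-\varepsilon)\mathcal L$ and $(1+\varepsilon)\mathcal L$. Applying this to the complete graph with weights $1/N$ gives the required $\mathcal L_c$. ∎

### C. Discussion of the results

Theorem 2 excludes isolated shortcuts. If a commuting graph contains a single link between agents at physical distance $r$, then $k\ge r$. It must therefore have at least a fixed fraction of $|\mathcal E_p^r|$ links.

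The conditions in [1] favor communication graphs with a small eigenratio, which are described there as densely connected. In general, a small eigenratio does not require many links, as part 2) of Theorem 4 shows by a standard sparsification argument. Theorem 3 shows that it does under Assumption 1, for generic planar networks of bounded degree. In the setting of Theorem 4, the complete graph is optimal up to a constant factor among commuting designs. Any design method that relies on Assumption 1 uses on the order of $N$ times more links than consensus requires.

## V. Examples

### A. A radial DC microgrid

The microgrid simulated in [1] has nine nodes and the lines
$$
1\text{–}2,\ \ 2\text{–}3,\ \ 2\text{–}4,\ \ 4\text{–}5,\ \ 4\text{–}6,\ \ 6\text{–}7,\ \ 6\text{–}8,\ \ 8\text{–}9.
$$
Ring and star communication graphs with unit weights are used there as violations of Assumption 1. We show that, for generic resistances, no labeling or weighting of a ring or a star satisfies the assumption. The network is too small for Theorem 1, but the rank test applies directly.

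Take $R=0$, and call a subtree $S$ *saturated* if $\dim\mathbb U_S=|S|-1$. Single nodes are saturated, and attachments covered by Lemma 3.1 preserve saturation. If the whole tree is saturated, Lemma 1 contradicts $k\ge1$.

*Ring.* One of the three physical neighbors of node 2 is not its ring neighbor, which gives a saturated pair. The other two cannot both be linked to both nodes of this pair, since the ring has no four-cycle. This gives a saturated triple. Every further node has a non-neighbor in that triple, so all of them can be attached.

*Star.* The hub lies on a physical path with four nodes. Split this path into two adjacent pairs $S$ and $Q$, with the hub in $Q$. Then $S$ is saturated, and the other node of $Q$ is linked to neither node of $S$. Lemma 3.1 attaches $Q$, and then the remaining nodes one at a time.

### B. Role of the hypotheses

*Generic weights.* On a uniformly weighted physical ring, every circulant Laplacian commutes with $\mathcal L_p$. By the Alon–Roichman theorem [18], for each fixed $\varepsilon>0$ there are circulant graphs with $O(N\log N)$ links and $\|\tilde{\mathcal L}_c-\mathbf I\|\le\varepsilon$. Theorem 3 and part 1) of Theorem 4 therefore fail without genericity.

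*Planarity.* Suppose that $\mathcal G_p$ belongs to a bounded-degree family with bounded eigenratio. For a sufficiently large constant $k$, the Laplacian
$$
\mathcal L_c=\mathbf I-(\mathbf I-\mathcal L_p/\lambda_{p,\max})^k
$$
has nonnegative weights, has $O(N)$ links, and satisfies $\|\tilde{\mathcal L}_c-\mathbf I\|\le\varepsilon$. Some restriction that excludes expanders is thus needed in Theorem 4.

*Dependence on $D$.* Let $\mathcal G_p$ be a star with center $0$ and weights $w_1<\dots<w_{N-1}$. Consider the star centered at node $1$, with weight $w_1$ toward node $0$ and weight $w_1w_j/(w_j-w_1)$ toward each $j\ge2$. The two Laplacians commute, since up to sign they belong to the Gaudin family in [10, Eq. (19)]. Here $|\mathcal E_c|=N-1$, while $\mathcal E_p^k$ contains all pairs. The constant in (15) must therefore depend on $D$.

## VI. Conclusions and Future Perspectives

For connected physical graphs with generic weights and bounded degree, we determined the number of links of a commuting communication graph up to a constant factor. It is the number of pairs within physical distance $k$, where $k$ is the order of the communication Laplacian. For weakly coupled, controllable and exponentially unstable agents on planar graphs of this kind, commutativity raises the number of links needed for consensus from $O(N)$ to $\Theta(N^2)$.

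The constants have not been optimized. The best factor in (15) grows at least linearly in $D$ and at most as $D^4$, and its exact order remains open. Our bounds also concern exact commutation only. It would be useful to know how many links can be saved when the commutator is only required to be small.
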